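# A Sharp Sample-Size Threshold for GMS Robust PCA under Rotationally Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric median subspace (GMS) algorithm for robust PCA is based on a convex estimator, the generalized inverse covariance. Coudron and Lerman bounded its sample complexity in $\mathbb R^D$ by $O(D^{2+\delta})$ in certain settings. We compute the residuals and the kernel of this estimator to first order. We assume that the data are rotationally symmetric about a low-dimensional subspace $L$, that the sample size is polynomial in $D$, and that explicit nondegeneracy conditions hold. The estimator then annihilates the points whose distance from $L$ exceeds an explicit level.

For Gaussian inliers near a subspace of fixed dimension, with noise level $\sigma\le1$ and a fraction $\nu=O(\sigma)$ of isotropic outliers bounded away from one, this gives the sharp threshold $N_*=D/(\nu+(1-\nu)\sigma)$. Between $(1+\delta)D$ and $(1-\delta)N_*$ samples, the kernel is exactly the span of the outliers. Above $(1+\delta)N_*$ samples, GMS is consistent. In particular, for every $k\ge2$ there are Gaussian mixtures on which GMS with $D^k$ samples is asymptotically orthogonal to $L$, while PCA is consistent.

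## 1 Introduction

A robust estimator should pay less attention to a point the farther it lies from the model. In high dimensions this is delicate, since the estimator may have enough free parameters to fit individual outliers. The sample size at which this stops is a basic part of its sample complexity.

Zhang and Lerman [13] introduced the GMS estimator and gave conditions for exact and near recovery of a subspace. They also observed a failure mode when outliers are scarce. Coudron and Lerman [1] proved a convergence rate of $O(N^{-1/2+\epsilon})$ and, under assumptions on a curvature constant, a sample complexity of $O(D^{2+\delta})$. They singled out two noisy settings: distributions that are symmetric about a subspace [1, §2.4], and the syringe-haystack model [1, §2.2]. Sufficient conditions for the related REAPER program appear in [8], and [7] surveys the area. For Tyler's estimator, a sharp transition is known for noiseless inliers [9]. We know of no sharp threshold for GMS with noisy inliers. Here we obtain one in both settings of [1].

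The closest results in spirit concern the estimators of Maronna and Tyler. Couillet, Pascal and Silverstein [2] showed that Maronna's estimator is asymptotically an explicitly weighted sample covariance; see also [10, 12]. We borrow this point of view. However, those estimators weight a point through a quadratic form that is monotone in the unknown matrix, and the GMS weights lack this monotonicity. The outcome also differs, because the GMS weight has a pole at a finite distance from the subspace.

### 1.1 The Estimator and the Symmetric Noise Model

For data $x_1,\dots,x_N\in\mathbb R^D$, the empirical generalized inverse covariance is any

$$\hat Q_N\in\arg\min_{Q=Q^T,\ \operatorname{tr}Q=1}F(Q),\qquad F(Q):=\sum_{i=1}^N\|Qx_i\|.\tag{1.1}$$

GMS returns the span $\hat L$ of $d$ bottom eigenvectors of $\hat Q_N$. Our statements hold for every choice of minimizer and eigenvectors. For matrices, $\|\cdot\|$ is the spectral norm.

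Fix a $d$-subspace $L$ with orthoprojector $P_L$, and put $n=D-d$ and $\Pi=I-P_L$. Call a distribution *symmetric about $L$* if it gives no mass to $L$ and is invariant under the orthogonal maps fixing $L$ pointwise. A sample from it can be written as

$$x_i=\rho_i(a_i+z_i),\qquad \rho_i=\operatorname{dist}(x_i,L)>0,\quad a_i\in L,\tag{1.2}$$

where, given all $(\rho_i,a_i)$, the $z_i$ are independent and uniform on the unit sphere of $L^\perp$. We condition on the pairs $(\rho_i,a_i)$ and treat them as deterministic.

For $N>n$, define the *level* $\tau>0$ as the unique solution of

$$\sum_{i=1}^N\ell_i=n,\qquad\text{where }\ \ell_i:=\min(\rho_i/\tau,1).\tag{1.3}$$

Always $\tau\le\sum_i\rho_i/n$, with equality when $\sum_i\rho_i\ge n\max_i\rho_i$.

### 1.2 Main Result

Fix $0<\kappa<1$. We use two conditions.

**(C1)** $n<N\le n^{1/\kappa}$ and $V:=\sum_i\ell_i(1-\ell_i)\ge\kappa n$.

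**(C2)** The operator $A:=\sum_i\ell_ia_ia_i^T$ on $L$ satisfies $A\succeq\kappa I$, and the vectors $\tilde a_i:=A^{-1/2}a_i$ satisfy $\sum_i\ell_i|\langle u,\tilde a_i\rangle|\ge\kappa\sqrt n\,\|u\|$ for all $u\in L$.

The first excludes nearly square problems, and the second asks that the data spread throughout $L$. Errors are measured by

$$\epsilon:=\max\Big\{\frac{\log n}{\sqrt n},\ \max_i\|\tilde a_i\|\Big\},\qquad\eta:=n\epsilon^3.$$

In all our applications $\eta=n^{-1/2}\log^3n$.

**Theorem 1.1.** *There are $C,c>0$, depending only on $\kappa$, with the following property. Assume (1.2), (C1), (C2), $n\ge C$ and $\eta\le c$. Then, with probability at least $1-e^{-c\log^2n}$:*

*(i) For every $i$,*
$$\Big|\frac{\sqrt{nV}\,\|\hat Q_Nx_i\|}{\rho_i}-\Big(1-\frac{\rho_i}{\tau}\Big)_+\Big|\le C\eta.$$

*(ii) $\hat Q_N\succeq0$, and its kernel is spanned by the data points that it contains. These include every $x_i$ with $\rho_i>(1+C\eta)\tau$ and no $x_i$ with $\rho_i<(1-C\eta)\tau$.*

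*(iii) $\big|\,n\|\hat Q_N-\Pi/n\|_F^2-(n/V-1)\big|\le C\epsilon$.*

*(iv) If $\max_i\rho_i\le(1-\kappa)\tau$, then*
$$\hat Q_N^{-1}=n\sum_i\frac{1+\theta_i}{\rho_i(\tau-\rho_i)}\,x_ix_i^T\quad\text{with all }|\theta_i|\le C\eta,\tag{1.4}$$
*and $\|P_{\hat L}-P_L\|^2\le C/\lambda_{\min}(A)$.*

The weight $1/(\rho(\tau-\rho))$ decreases with the distance only up to $\tau/2$. It then increases, and points beyond $\tau$ enter the kernel, which is where GMS looks for the subspace. Up to a factor $1+O(\eta)$, the estimator is invertible exactly when

$$\sum_i\operatorname{dist}(x_i,L)>(D-d)\max_i\operatorname{dist}(x_i,L).$$

## 2 Implications of the Main Result

In this section $d$ is fixed, $D\to\infty$, and assertions hold with probability tending to one unless stated otherwise.

### 2.1 Sample Complexity in the Syringe-Haystack Model

We use the additive-noise form of the model,

$$\mu=(1-\nu)\,\mathcal N\big(0,\ P_L/d+\sigma^2I/D\big)+\nu\,\mathcal N(0,I/D).\tag{2.1}$$

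Points from the first component are inliers and the others are outliers. The parameters may depend on $D$. Set

$$N_*:=\frac{D}{\nu+(1-\nu)\sigma}.$$

**Theorem 2.1.** *Fix $0<\delta<1$. Let $0<\sigma\le1$ and $\nu\le1-\delta$, and draw $N\le D^{1/\delta}$ i.i.d. points from (2.1).*

*(a) If $(1+\delta)D\le N\le(1-\delta)N_*$, then $\ker\hat Q_N$ is the span of the outliers. If also $\nu N\to\infty$, then*
$$\|P_LP_{\hat L}\|^2\le\nu N/D+o(1)\le1-\delta+o(1).$$

*(b) If $N\ge(1+\delta)N_*$ and $\nu\le\sigma/\delta$, then $\hat Q_N$ is invertible and $\|P_{\hat L}-P_L\|=O(\sigma/\sqrt D)$.*

Thus reducing either the noise or the fraction of outliers raises the threshold.

*Proof.* Let $N_0$ and $N_1$ count the outliers and inliers. Then $N_0=\nu N+o(\nu N+D)$ and $N_1=(1+o(1))(1-\nu)N$. Uniformly in $i$, we have $\rho_i=1+o(1)$ for outliers and $\rho_i=(1+o(1))\sigma$ for inliers. Hence
$$\frac1n\sum_i\rho_i=(1+o(1))\frac{N}{N_*}+o(1),$$
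and the inliers' $\ell_i$ agree up to a factor $1+o(1)$. Let $w$ be their sum.

In case (a), $\tau\le1-\delta/2$, so every outlier has $\rho_i/\tau\ge1+\delta/3$. Therefore $w=n-N_0\ge\delta n/2$. The average of $\ell_i$ over the inliers is $(n-N_0)/(N-N_0)\le1/(1+\delta)$, so every inlier has $\rho_i/\tau\le1-\delta/3$.

In case (b), $\tau=\sum_i\rho_i/n$ and every point has $\rho_i/\tau\le1-\delta/3$. The assumptions on $\nu$ give $w\asymp n$. Thus (C1) holds in both cases.

For (C2), write $a_i=(1+o(1))\xi_i/(\sigma\sqrt d)$ for inliers and $a_i=(1+o(1))\xi_i/\sqrt D$ for outliers. Here the $\xi_i$ are independent standard Gaussian vectors in $L$, and $\max_i\|\xi_i\|=O(\sqrt{\log D})$. The outliers contribute $O(\log D)$ to $A$. The law of large numbers gives, uniformly over unit $u\in L$,
$$A=\frac{w}{\sigma^2d}(I+o(1)),\qquad\sum_i\ell_i|\langle u,\tilde a_i\rangle|\ge\big(\sqrt{2/\pi}-o(1)\big)\sqrt w.$$
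Also $\max_i\|\tilde a_i\|=O(\sqrt{\log D/n})$. So Theorem 1.1 applies with $\eta\to0$. Its part (iv) gives (b), and its part (ii) identifies the kernel in (a).

That kernel is a uniformly random $N_0$-subspace. The compression of its orthoprojector to $L$ is therefore $(N_0/D)I+o(1)$. Once $N_0\ge d$, the kernel contains $\hat L$, which finishes (a). ∎

### 2.2 No Polynomial Bound Is Uniform over the Model

For an integer $k\ge2$, take
$$\sigma=\tfrac12D^{1-k},\qquad\nu=D^{1/2-k},\qquad N=D^k.$$
Then $N_*=(2+o(1))N$ and $\nu N=\sqrt D$. Theorem 2.1(a) gives $\|P_LP_{\hat L}\|\to0$, so the GMS subspace is asymptotically orthogonal to $L$.

PCA succeeds on the same sample. The compression of $\sum_ix_ix_i^T$ to $L$ has smallest eigenvalue of order $N$, and its compression to $L^\perp$ has norm $O(N/D)$. By (3.12) below, the PCA error is $O(D^{-1/2})$.

These distributions are uniformly sub-Gaussian and have densities, so they satisfy the two-subspaces criterion of [1]. Consequently, the dependence on $\mu$ in the subspace recovery bound of [1] cannot be replaced by any power of $D$.

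### 2.3 Exact Errors above the Threshold

**Theorem 2.2.** *In the setting of Theorem 2.1(b), assume $N=O(D)$. Let $\hat Q$ minimize $\int\|Qx\|\,d\mu(x)$ over symmetric matrices of trace one, and put $N_{\rm eff}=N(\nu+(1-\nu)\sigma)^2/(\nu+(1-\nu)\sigma^2)$. Then*
$$\|\hat Q_N-\hat Q\|_F^2=\frac{1+o(1)}{N_{\rm eff}-D},\qquad\|P_{\hat L}-P_L\|_F^2=(2+o(1))\frac{d^2\sigma^2}{(1-\nu)N}.$$

*Proof.* By uniqueness [1, Theorem 3.1] and symmetry, $\hat Q=\alpha P_L+\alpha'\Pi$. Its energy is at least a constant times $|\alpha|$, whereas that of $\Pi/n$ is at most $1/n$. Thus $\|\hat Q-\Pi/n\|_F=O(1/n)$. Since $\sum_i\ell_i^2=(1+o(1))n^2/N_{\rm eff}$, the first formula follows from Theorem 1.1(iii).

By (1.4), $\hat L$ is the top eigenspace of
$$W=\sum_i(1+\theta_i)\omega_i(a_i+z_i)(a_i+z_i)^T,\qquad\omega_i=\frac{\ell_i}{1-\ell_i}.$$
The inliers have $\omega_i=(1+o(1))\omega$ for some $\omega\asymp1$. Put $\Lambda=n/\sigma^2$, and split $W$ into blocks along $L\oplus L^\perp$. Then
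$$W_{LL}=\frac{\omega N_1}{\sigma^2d}(I+o(1)),\qquad\|W_{\perp\perp}\|=O(1),\qquad\|W_{\perp L}\|=O(\sqrt\Lambda),$$
where we used Lemma 3.2(a) below and Cauchy–Schwarz.

By Theorem 2.1(b), $\hat L$ is the graph of a map $X:L\to L^\perp$ of norm $O(\Lambda^{-1/2})$. Its invariance under $W$ reads $W_{\perp L}+W_{\perp\perp}X=X(W_{LL}+W_{L\perp}X)$. Hence
$$\|X\|_F=(1+o(1))\frac{\sigma^2d}{\omega N_1}\|W_{\perp L}\|_F.$$

Deleting the $\theta_i$ changes $W_{\perp L}$ by $O(\eta\sqrt\Lambda)$. The variable $\|\sum_i\omega_iz_ia_i^T\|_F^2$ has conditional mean
$$\sum_i\omega_i^2\|a_i\|^2=(1+o(1))\omega^2N_1/\sigma^2\asymp\Lambda,$$
and its variance is at most $2/n$ times the squared mean. Thus $\|X\|_F^2=(1+o(1))d^2\sigma^2/N_1$. Finally, $\|P_{\hat L}-P_L\|_F^2=(2+o(1))\|X\|_F^2$. ∎

With zero weight on the outliers, the same calculation gives the same subspace error. So for fixed $\sigma,\nu\in(0,1)$, GMS jumps at $N_*$ from inconsistency to the accuracy of PCA on the inliers alone.

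### 2.4 Heavy Tails and the Exponent 2

**Theorem 2.3.** *Let $x=\rho(a+z)$, where $\rho,a,z$ are independent, $a$ and $z$ are uniform on the unit spheres of $L$ and $L^\perp$, and $\mathbb P(\rho>s)=s^{-q}$ for $s\ge1$, with $q>1$ fixed. Suppose $N/D^{q/(q-1)}\to\beta\in(0,\infty)$. Then $k:=\dim\ker\hat Q_N$ converges in law to a Poisson variable with mean $\beta^{1-q}(1-1/q)^q$. If $k=0$, then $\|P_{\hat L}-P_L\|\le D^{-1/4}$. If $k\ge1$, then $\|P_{\hat L}-P_L\|^2\ge(1-o(1))/(k+1)$.*

Letting $q\downarrow2$ shows that finite variance alone permits no exponent below 2 for subspace recovery by GMS.

*Proof.* Put $s=N\,\mathbb E\rho/n\to\infty$. For each fixed $b>0$, the law of large numbers gives $\sum_i\min(\rho_i,bs)=(1+o(1))N\,\mathbb E\rho$. Therefore $\tau=(1+o(1))s$. Since $\mathbb E\min(2\rho/s,1)^2=o(1/s)$, we have $\sum_i\ell_i^2=o(n)$, which gives (C1).

Chebyshev's inequality gives $A=(n/d)(I+o(1))$, so $\|\tilde a_i\|\le2\sqrt{d/n}$. Together with $\sum_i\ell_i\langle u,\tilde a_i\rangle^2=\|u\|^2$, this gives (C2).

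The number of $\rho_i$ above $s$ has the stated Poisson limit. The limiting probability that some $\rho_i$ lies in $[(1-\kappa)\tau,(1+\kappa)\tau]$ is $O(\kappa)$. Outside that event, Theorem 1.1(ii) identifies $k$ with this number, and (iv) settles the case $k=0$.

If $k\ge1$, then $\hat L$ contains a nonzero combination $\sum_i\alpha_i(a_i+z_i)$ of the $k$ farthest points. Its component in $L$ has norm at most $\sqrt k\|\alpha\|$. Its component in $L^\perp$ has norm $(1+o(1))\|\alpha\|$, since these $z_i$ are asymptotically orthonormal. This gives the lower bound. Now let $\kappa\to0$. ∎

## 3 Proof of Theorem 1.1

### 3.1 Structure of the Proof

In §3.2 and §3.3 we record optimality conditions and bounds for the data matrix. In §3.4 we build an approximate minimizer from the predicted weights. In §3.5 we show that the true minimizer is close to it in Frobenius norm. That estimate does not control individual residuals, so in §3.6 we upgrade it through an exact identity. We conclude in §3.7.

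All constants depend only on $\kappa$. We write "w.o.p." for probability at least $1-e^{-c\log^2n}$, a notion preserved under polynomially many intersections. We use three standard facts [3, 11], in which $z$ is uniform on $S^{n-1}$.

- **(F1)** If $f$ is $1$-Lipschitz, then $\mathbb P(|f(z)-\mathbb Ef(z)|>s)\le2e^{-cns^2}$.
- **(F2)** For unit $w$ and $n\ge3$, the density of $\sqrt n\langle w,z\rangle$ is at most $1$.
- **(F3)** Let $\Xi$ be a $k\times n$ standard Gaussian matrix and let $H$ be fixed. With probability at least $1-e^{-s^2/2}$, we have $\|H\Xi\|\le\|H\|_F+(\sqrt n+s)\|H\|$. If $k\le n$, then with the same probability the smallest singular value of $\Xi$ is at least $\sqrt n-\sqrt k-s$.

### 3.2 Optimality Conditions

The positivity in the next lemma is due to [13].

**Lemma 3.1.** *Suppose the data span $\mathbb R^D$, and let $\lambda=F(\hat Q_N)>0$. There are vectors $u_i$ with*
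$$\|u_i\|\le1,\qquad\hat Q_Nx_i=\|\hat Q_Nx_i\|u_i,\qquad\sum_iu_ix_i^T=\lambda I.\tag{3.1}$$
*Moreover, $\hat Q_N\succeq0$, and its kernel is spanned by the data points in it.*

*Proof.* Replacing a square matrix $Q$ by $(Q^TQ)^{1/2}$ preserves $F$ and does not decrease the trace. So $\hat Q_N$ minimizes $F$ over all matrices of trace one. The subgradient condition for this problem is (3.1), and pairing it with $\hat Q_N$ identifies the multiplier.

Multiplying (3.1) by $\hat Q_N$ gives $\lambda\hat Q_N=\sum_i\|\hat Q_Nx_i\|u_iu_i^T\succeq0$. If $\hat Q_Nw=0$, then only points of the kernel contribute to $\lambda w=\sum_i\langle u_i,w\rangle x_i$. ∎

We now scale the data so that $\tau=1$, and define
$$M=A^{-1/2}\oplus I_{L^\perp},\quad v_i=\tilde a_i+z_i,\quad y_i=\sqrt{\ell_i}\,v_i,\quad r_i=\rho_i/\sqrt{\ell_i},\quad t_i=1-\ell_i.$$
Then $\|M\|\le C$ and $Mx_i=r_iy_i$. Also $r_i\ge\sqrt{\ell_i}$, with equality whenever $t_i>0$. Let $Y$ have rows $y_i^T$, and let $T=\operatorname{diag}(t_i)$. Since $\sum_i\ell_i\tilde a_i\tilde a_i^T=I_L$, we have $d\le n\epsilon^2$.

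The *mass* of a set of indices is the sum of its $\ell_i$. Put $J=\{j:t_j\ge\kappa/4\}$. By (C1), $J$ has mass at least $3\kappa n/4$. Hence
$$|J^c|\le\frac{1-3\kappa/4}{1-\kappa/4}\,n\le(1-\kappa/2)n.$$

### 3.3 Bounds for the Data Matrix

Part (b) below is a weighted version of Kashin's theorem [5], proved by the usual small-ball and net argument.

**Lemma 3.2.** *W.o.p. the following hold.*

*(a) $\|Y\|\le C$.*

*(b) $f(w):=\sum_i\ell_i|\langle w,v_i\rangle|\ge c\sqrt n\|w\|$ for all $w\in\mathbb R^D$. Consequently $\|Yw\|\ge c\|w\|$.*

*(c) $\|\sum_{i\notin J}\beta_iy_i\|\ge c\|\beta\|$ for all $\beta\in\mathbb R^{J^c}$.*

*Proof.* Write $z_i=\xi_i/\|\xi_i\|$ with $\xi_i$ standard Gaussian in $L^\perp$. W.o.p. all $\|\xi_i\|$ lie in $[\sqrt n/2,2\sqrt n]$. Part (a) follows from $\|YP_L\|=1$ and (F3) with $H=\operatorname{diag}(\sqrt{\ell_i})$. Part (c) follows by projecting onto $L^\perp$ and using (F3) with the bound on $|J^c|$.

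By (a), $f$ is $C\sqrt n$-Lipschitz. Thus (C2) proves (b) for unit $w$ with $\|\Pi w\|\le c_1$, where $c_1$ is a small constant. Fix any other unit $w$. The variables $\zeta_i=\sqrt n\langle w,v_i\rangle/c_1$ are independent and have densities at most $1$. Hence, for $u>0$,
$$\mathbb Ee^{-u|\zeta_i|}\le\int_{-1/2}^{1/2}e^{-u|x|}\,dx\le\frac1{1+u/4}.$$

Put $\vartheta_i=\ell_i(2-\ell_i)\le\min(1,2\ell_i)$, so that $\sum_i\vartheta_i\ge(1+\kappa)n$. For $0<s<1/8$, the inequalities of Markov and Bernoulli give
$$\mathbb P\Big(\sum_i\ell_i|\zeta_i|\le sn\Big)\le e^n\prod_i\Big(1+\frac{\vartheta_i}{8s}\Big)^{-1}\le e^n(8s)^{(1+\kappa)n}.$$

This part of the sphere has a net of mesh $cs$ with at most $(C/s)^D$ points, and $D\le(1+\kappa/2)n$. For a small constant $s$, a union bound and the Lipschitz estimate prove (b). Its last assertion follows from $f(w)\le\sqrt n\|Yw\|$. ∎

### 3.4 An Approximate Minimizer

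We use block linearization and leave-one-out identities, both standard tools (see, e.g., [4, 6]). Define
$$K=\begin{pmatrix}T&Y\\Y^T&0\end{pmatrix}.$$
A superscript $(i)$ indicates that data index $i$ is deleted, with all weights unchanged.

**Lemma 3.3.** *On the event of Lemma 3.2, $K$ and all $K^{(i)}$ have inverses of norm at most $C$.*

*Proof.* If $Y^T\beta=0$, then parts (a) and (c) give $\|\beta_{J^c}\|\le C\|\beta_J\|$. Therefore $\beta^TT\beta\ge c\|\beta\|^2$ on $\ker Y^T$.

Suppose $T\beta+Yw=\phi$ and $Y^T\beta=\psi$. Write $\beta=\beta_0+\beta_1$ with $\beta_0\in\ker Y^T$ and $\beta_1\perp\ker Y^T$. Part (b) gives $\|\beta_1\|\le C\|\psi\|$. The identity $\beta_0^TT\beta_0=\beta_0^T(\phi-T\beta_1)$ then bounds $\beta_0$, and $Yw=\phi-T\beta$ bounds $w$.

Deleting an index preserves (a) and (c), and changes $f(w)$ by at most $2\|w\|$. So the same proof applies to $K^{(i)}$. ∎

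Write
$$K^{-1}=\begin{pmatrix}R&B^T\\B&-G\end{pmatrix},$$
and let $b_i$ be the columns of $B$. Multiplying out gives
$$BY=I,\qquad GY^T=BT,\qquad RY=0,\qquad YB=I-TR.\tag{3.2}$$
In particular, $G=BTB^T\succeq0$. Put
$$m=\operatorname{tr}(M^2G),\qquad h=\|MG\Pi\|_F/\sqrt n.$$
Our approximation to $\hat Q_N$ is $MGM/m$.

**Lemma 3.4.** *W.o.p. the following hold for all $i$ and all $j\ne i$.*

*(a) $m=(1+O(\epsilon))n$ and $h^2=(1+O(\epsilon))n/V$.*

*(b) $R_{ii}=1+O(\epsilon)$, $\ t_iR_{ii}\le1$, and $|R_{ij}|\le C\epsilon\sqrt{\ell_i\ell_j}$.*

*(c) $\|b_i\|\le C\sqrt{\ell_i}$ and $\|Mb_i\|=(1+O(\epsilon))h\sqrt{\ell_i}$.*

*(d) For each $i$, the bound $|R_{ij}|\ge c\sqrt{\ell_i\ell_j/n}$ holds for all $j$ outside a set of mass at most $\kappa n/8$.*

*Proof.* Put $g_i=v_i^TG^{(i)}v_i\in[0,C]$. The Schur complement formula gives
$$R_{ii}=\frac1{t_i+\ell_ig_i},\qquad b_i=R_{ii}G^{(i)}y_i,\qquad R_{ji}=-R_{ii}\langle b_j^{(i)},y_i\rangle,\tag{3.3}$$
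$$b_j=b_j^{(i)}-\langle b_j^{(i)},y_i\rangle b_i,\qquad G=G^{(i)}-R_{ii}G^{(i)}y_iy_i^TG^{(i)}.\tag{3.4}$$
With Lemma 3.3, these imply $c\le R_{ii}\le C$, $\ t_iR_{ii}\le1$, $\ \|b_i\|\le C\sqrt{\ell_i}$ and $\|G-G^{(i)}\|_F\le C$.

Condition on all variables except $z_i$. The event $\|(K^{(i)})^{-1}\|\le C$ is determined by them, and on it we apply (F1). With $g=\operatorname{tr}(\Pi G)/n$, we obtain w.o.p.
$$g_i=g+O(\epsilon),\qquad\|MG^{(i)}v_i\|^2=h^2+O(\epsilon),\qquad|\langle b_j^{(i)},v_i\rangle|\le2\epsilon\|b_j^{(i)}\|.\tag{3.5}$$

The trace of $BY=I$ gives $D=\sum_i\ell_ig_iR_{ii}$. Subtracting $n=\sum_i\ell_i$ yields
$$d=\sum_i\ell_i(1-\ell_i)R_{ii}(g_i-1).$$
By (C1) and $d\le n\epsilon^2$, this forces $g=1+O(\epsilon)$. Hence $R_{ii}=1+O(\epsilon)$. Cauchy–Schwarz gives $h\ge g$, so (3.3) and (3.5) prove (c). Part (a) follows from the two expressions $m=ng+O(d)$ and $m=\sum_it_i\|Mb_i\|^2$.

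Next, $\|\Pi b_j\|\ge\langle z_j,b_j\rangle=(1+O(\epsilon))\sqrt{\ell_j}$. By (3.4) and (3.5), $\|b_j-b_j^{(i)}\|\le C\epsilon\|b_j^{(i)}\|$. Therefore
$$\|b_j^{(i)}\|\le C\sqrt{\ell_j},\qquad\|\Pi b_j^{(i)}\|\ge\tfrac12\sqrt{\ell_j}.\tag{3.6}$$
The first bound completes (b).

For (d), condition again on all variables except $z_i$. They determine whether (3.6) and $\|B^{(i)}\|\le C$ hold, and we assume that they do. By (F2), each $\zeta_j=\sqrt{n/\ell_j}\,\langle b_j^{(i)},v_i\rangle$ has density at most $2$. With $s=\kappa/100$, the function
$$z_i\longmapsto\sum_{j\ne i}\ell_j(2s-|\zeta_j|)_+$$
has mean at most $8s^2n$ and Lipschitz constant at most $n\|B^{(i)}\|$. By (F1), it is at most $9s^2n$ w.o.p. So the indices with $|\zeta_j|\le s$, together with $i$, have mass at most $9sn+1\le\kappa n/8$. Now use (3.3). ∎

### 3.5 From Energies to Frobenius Distance

The rest of the proof is deterministic, on the events of Lemmas 3.2 and 3.4. Define
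$$\Phi(S):=F(MSM)=\sum_ir_i\|MSy_i\|,\qquad\hat S:=mM^{-1}\hat Q_NM^{-1}.$$
Then $\operatorname{tr}(M^2\hat S)=m$ and $\Phi(\hat S)=\lambda m\le\Phi(G)$. Put
$$\hat b_i=\frac{r_i}{\lambda}M^{-1}u_i,\qquad\hat t_i=\frac{\lambda}{r_i}\|M\hat Sy_i\|.$$
Let $\hat B$ have columns $\hat b_i$, and let $\hat T=\operatorname{diag}(\hat t_i)$. Conditions (3.1) become
$$\hat BY=I,\qquad\hat SY^T=\hat B\hat T,\qquad\text{and hence}\quad\hat S=\hat B\hat T\hat B^T.\tag{3.7}$$
Also, $BY=I$ implies that for every $S$,
$$\sum_i\langle Mb_i,MSy_i\rangle=\operatorname{tr}(M^2S).\tag{3.8}$$

**Lemma 3.5.** *We have $\lambda h=1+O(\epsilon)$ and $\|\hat S\|\le C$.*

*Proof.* Recall that $Gy_i=t_ib_i$, and that $r_i=\sqrt{\ell_i}$ when $t_i>0$. Lemma 3.4(c) and (3.8) give $\Phi(G)=(1+O(\epsilon))m/h$. Since $r_i\ge\sqrt{\ell_i}$, they also give $\Phi(\hat S)\ge(1-C\epsilon)m/h$. This proves the first claim, and it follows that
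$$\sum_i\ell_i\hat t_i\le\sum_ir_i^2\hat t_i=\lambda^2m\le Cn.$$

Let $w$ be a unit eigenvector of $\hat S$ with eigenvalue $s=\|\hat S\|$. By Lemma 3.2(b) and (3.7),
$$cs\sqrt n\le\sum_i\sqrt{\ell_i}\,\hat t_i|\langle w,\hat b_i\rangle|\le\Big(\sum_i\ell_i\hat t_i\Big)^{1/2}(w^T\hat Sw)^{1/2}\le C\sqrt{ns}.$$
Thus $s\le C$. ∎

The next lemma is a quantitative counterpart of uniqueness under the two-subspaces criterion [1, 13]. Low energy makes $\hat Sy_i$ nearly parallel to $b_i$, and the symmetry of $\hat S$ then determines the proportionality factors.

**Lemma 3.6.** *The matrix $\Delta=\hat S-G$ satisfies $\|\Delta\|_F\le C\epsilon\sqrt n$.*

*Proof.* Put $p_i=Mb_i/\|Mb_i\|$, and decompose
$$M\hat Sy_i=\gamma_iMb_i+e_i,\qquad e_i\perp p_i.$$
Lemma 3.5 gives $\|M\hat Sy_i\|\le C\sqrt{\ell_i}$. Thus $|\gamma_i|\le C$ and
$$\|e_i\|^2\le C\sqrt{\ell_i}\,\big(\|M\hat Sy_i\|-\langle p_i,M\hat Sy_i\rangle\big).$$
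Since $\Phi(G)=\sum_i\sqrt{\ell_i}\langle p_i,MGy_i\rangle$, we obtain
$$0\ge\Phi(\hat S)-\Phi(G)\ge c\sum_i\|e_i\|^2+\sum_i\sqrt{\ell_i}\langle p_i,M\Delta y_i\rangle.$$

By (3.8), the last sum would vanish if $\sqrt{\ell_i}$ were replaced by $\|Mb_i\|/h$. Its absolute value is therefore at most $C\epsilon\sum_i\sqrt{\ell_i}\|\Delta y_i\|\le C\epsilon\sqrt n\|\Delta\|_F$.

Let $\Gamma=\operatorname{diag}(\gamma_i)$ and $E=\hat SY^T-B\Gamma$. The columns of $\Pi E$ are the vectors $\Pi e_i$, while $\|P_LE\|_F^2\le d\|E\|^2\le Cn\epsilon^2$. Consequently
$$\|E\|_F^2\le C\epsilon\sqrt n\|\Delta\|_F+Cn\epsilon^2.\tag{3.9}$$

By (3.2), $Y\hat SY^T=(I-TR)\Gamma+YE$. This matrix is symmetric, so
$$\sum_{i,j}R_{ij}^2(t_j\gamma_i-t_i\gamma_j)^2\le4\|YE\|_F^2\le C\|E\|_F^2.$$

Let $\bar\gamma$ be a median of the numbers $\gamma_j/t_j$, $j\in J$, with weights $\ell_j$. For each $i$, at least half the mass of $J$ satisfies
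$$|t_j\gamma_i-t_i\gamma_j|\ge t_j|\gamma_i-\bar\gamma t_i|\ge\tfrac\kappa4|\gamma_i-\bar\gamma t_i|.$$
After we remove the exceptional set of Lemma 3.4(d), mass at least $\kappa n/4$ remains. Summing over these $j$ and then over $i$ gives
$$\sum_i\ell_i(\gamma_i-\bar\gamma t_i)^2\le C\|E\|_F^2.$$

Now $(\hat S-\bar\gamma G)Y^T=B(\Gamma-\bar\gamma T)+E$. Lemmas 3.2(b) and 3.4(c) yield $\|\hat S-\bar\gamma G\|_F\le C\|E\|_F$. Pairing with $M^2$ gives $|1-\bar\gamma|\,m\le C\sqrt n\|E\|_F$. Since $\|G\|_F\le C\sqrt n$, we conclude that $\|\Delta\|_F\le C\|E\|_F$. Together with (3.9), this proves the lemma. ∎

### 3.6 From Frobenius Distance to Individual Residuals

**Lemma 3.7.** *For every $i$, we have $|\hat t_i-t_i|\le C\eta$. If $\hat t_i>0$, then $\rho_i\le1+C\eta$.*

*Proof.* Put $\delta_i=\hat t_i-t_i$. Lemmas 3.4(c) and 3.5 give $\lambda\|MGy_i\|/r_i=(1+O(\epsilon))t_i$. Hence $\sqrt{\ell_i}|\delta_i|\le C\|\Delta y_i\|+C\epsilon\sqrt{\ell_i}$, and Lemma 3.6 yields
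$$\sum_i\ell_i\delta_i^2\le Cn\epsilon^2.\tag{3.10}$$

For $j\in J$, the vector $MGy_j$ has direction $p_j$ and norm at least $c\sqrt{\ell_j}$. Moreover,
$$\|u_j-p_j\|\le\frac{2\|M\Delta y_j\|}{\|MGy_j\|}.$$
This holds even if $\hat Sy_j=0$, since the right side is then $2$. It follows that
$$\|M(\hat b_j-b_j)\|\le C\|\Delta y_j\|+C\epsilon\sqrt{\ell_j}\qquad(j\in J).$$

The columns of $M(\hat B-B)$ in $J$ thus have total Frobenius norm at most $C\epsilon\sqrt n$. Because $M(\hat B-B)Y=0$, Lemma 3.2(a) and (c) give the same bound for the remaining columns. Therefore $\|M\hat B\|\le C\epsilon\sqrt n$.

By (3.2) and (3.7), $\hat B\hat TR=\hat SY^TR=0$ and $\hat BTR=\hat B-B$. Thus $B=\hat B+\hat B(\hat T-T)R$, whose $i$th column gives
$$Mb_i=(1+\delta_iR_{ii})M\hat b_i+\sum_{j\ne i}\delta_jR_{ji}M\hat b_j.$$
By Lemma 3.4(b) and (3.10), the last sum has norm at most
$$\|M\hat B\|\Big(\sum_{j\ne i}\delta_j^2R_{ji}^2\Big)^{1/2}\le Cn\epsilon^3\sqrt{\ell_i}=C\eta\sqrt{\ell_i}.$$
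Also $1+\delta_iR_{ii}\ge1-t_iR_{ii}\ge0$. Taking norms, and using $\epsilon\le\eta$, we get
$$\|u_i\|\,\max(1,\rho_i)\,(1+\delta_iR_{ii})=1+O(\eta).\tag{3.11}$$

Suppose $\hat t_i>0$, so that $\|u_i\|=1$. If $\rho_i\le1$, then (3.11) gives $|\delta_i|\le C\eta$. If $\rho_i>1$, then $\delta_i=\hat t_i>0$, and (3.11) gives both $\delta_i\le C\eta$ and $\rho_i\le1+C\eta$.

Suppose instead that $\hat t_i=0$. If $\rho_i\ge1$, then $\delta_i=0$. Otherwise (3.11) and $\|u_i\|\le1$ give $1-t_iR_{ii}\ge1-C\eta$, so $|\delta_i|=t_i\le C\eta$. ∎

### 3.7 Completing the Proof of Theorem 1.1

Lemmas 3.4(a) and 3.5 give $\lambda m=(1+O(\epsilon))\sqrt{nV}$. By the definitions,
$$\|\hat Q_Nx_i\|=\frac{r_i^2\hat t_i}{\lambda m}=\frac{\rho_i\max(1,\rho_i)\,\hat t_i}{\lambda m}.$$
Parts (i) and (ii) now follow from Lemmas 3.7 and 3.1.

For (iii), Lemma 3.6 gives $\sqrt n\|\hat Q_N-MGM/m\|_F\le C\epsilon$. Moreover, $\|MGM\|_F^2=nh^2+O(d)$ and $\operatorname{tr}(\Pi MGM)=m+O(d)$. Expanding the square yields
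$$n\|\hat Q_N-\Pi/n\|_F^2=h^2-1+O(\epsilon)=n/V-1+O(\epsilon).$$

Under the hypothesis of (iv), all $t_i\ge\kappa$, so $\hat t_i=(1+O(\eta))(1-\rho_i)>0$. Then (3.1) gives
$$\hat Q_N^{-1}=\frac1\lambda\sum_i\frac{x_ix_i^T}{\|\hat Q_Nx_i\|}=m\sum_i\frac{x_ix_i^T}{\rho_i\hat t_i},$$
which is (1.4).

Finally, let $W\succeq0$ have top $d$-dimensional eigenspace $L'$. The min-max principle gives $W\succeq\lambda_{\min}(W_{LL})P_{L'}$. Compressing to $L^\perp$, we obtain
$$\|P_{L'}-P_L\|^2=\|\Pi P_{L'}\Pi\|\le\frac{\|W_{\perp\perp}\|}{\lambda_{\min}(W_{LL})}.\tag{3.12}$$
For $W=\hat Q_N^{-1}/n$, formula (1.4) gives $W_{LL}\succeq A/2$ and $\|W_{\perp\perp}\|\le2\|Y\|^2/\kappa$. This proves (iv). ∎
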